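# Task Shift with Many Classes: Zero-Shot Regression up to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is trained on discrete labels, but its logits are real numbers. LaBonte, Lai and Muthukumar showed that a minimum-norm binary classifier generally fails to solve the underlying regression problem, and asked whether multiclass classification does better. We give a positive and sharp answer for labels sampled from a linear softmax model with $K$ classes and $d$ Gaussian features, where $K$ grows polynomially with the sample size $n$. The covariance and the geometry of the class vectors are arbitrary. For balanced classes of conditional entropy $H\asymp\log K$, the sample becomes linearly separable at $Kd=2nH$, so each parameter stores half a nat. Everywhere below this threshold, cross-entropy training returns the true regression vectors at their true scale, plus noise of squared norm $Kd/n$, for all but a vanishing fraction of classes. The inflation known from high-dimensional logistic regression is absent. Zero-shot task shift is therefore possible with $n\ll Kd$, and we show that the error and the sample size are optimal.

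## 1 Introduction

Next-token predictors and large image classifiers see one discrete label per example, chosen from thousands of candidates. Their logits are then reused as real-valued scores. This is an instance of what LaBonte et al. (2025) call *task shift*: a model trained for classification is evaluated on regression.

For binary sign labels, they prove that the minimum-norm interpolator can be regression-consistent at only one signal magnitude. They repair this with a few regression examples, assuming sparsity and a diagonal covariance. Their principal open question is whether another formulation, such as multiclass classification, allows zero-shot task shift.

There are two obstacles. First, argmax labels do not change when the signal is rescaled, whatever the number of classes. We therefore use labels *sampled* from a softmax, as in language modeling. Second, even with sampled labels, binary logistic regression overestimates the signal once the number of parameters is proportional to $n$ (Sur and Candès, 2019). This leaves the following question.

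*Can a classifier with more parameters than labels output the latent regression function, at the right scale, with no regression data and no correction?*

**Our contributions.** We analyze cross-entropy training with polynomially many classes.

- **Zero-shot task shift succeeds below an entropy threshold.** Every near-minimizer of the loss equals the truth plus explicit noise on almost all classes (Theorem 3). The signal is neither attenuated nor inflated. No sparsity is needed, and weight decay allows $d\gg n$.
- **The threshold is sharp.** Above it, the sample is linearly separable and the loss no longer fixes the scale (Theorem 5). This gives many-class counterparts of the Candès–Sur transition and of Cover's capacity theorem (Corollary 6).
- **The error is optimal.** It matches a Bayes lower bound, including the constant. The relative error can vanish as soon as $n\gg Kd/\log K$, and no mechanism producing $K$-valued labels permits fewer samples (Proposition 7).

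### 1.1 Related work

Cover (1965) showed that a binary linear classifier stores two random labels per parameter. Candès and Sur (2020) located the separability threshold for logistic labels, and Sur and Candès (2019) described the bias and variance of the estimator below it.

Exact multiclass asymptotics are due to Loureiro et al. (2021), Cornacchia et al. (2023), Tan and Bellec (2023), and Asgari et al. (2025). These works keep $K$ fixed. Subramanian et al. (2022) and Wu and Sahai (2023) allow polynomially many classes, but study the classification error of least-squares interpolation in a spiked model. To our knowledge, neither the separability threshold nor the exact error of cross-entropy training was known when $K$ grows polynomially.

Several of our ideas have earlier sources. Owen (2007) showed that logistic regression for one rare class tilts the background distribution to match that class's mean. We show that all classes do this simultaneously, in high dimension. Our truncation is the one familiar from the random energy model (Derrida, 1981), and concentration of a softmax normalizer appears in Arora et al. (2016). Lemma 9 is a form of expander pruning (Saranurak and Wang, 2019). Statistical physics has produced capacity predictions for multiclass perceptrons (Nadal and Rau, 1991) and for linear associative memories (Giorlandino et al., 2026), where a constant $1/2$ also appears.

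## 2 Preliminaries

**Notation.** We write $|v|$ for the Euclidean norm, $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, and $\|v\|_\Sigma$ for the associated norm. Constants $c,C>0$ depend only on the constants $\delta,C_0$ below and may change between lines. All statements are for sufficiently large $n$.

### 2.1 Cross-entropy estimators

We observe $n$ independent pairs $(x_i,y_i)$, where $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, $\Sigma\succ0$, and

$$\mathbb P(y=k\mid x)=p_k(x)=\frac{\exp(x^\top\theta_k^\star+b_k^\star)}{\sum_{l=1}^K\exp(x^\top\theta_l^\star+b_l^\star)}.$$

We call $(\theta_k^\star,b_k^\star)_{k\le K}$ the *teacher*. Adding one vector to every $\theta_k^\star$ leaves the labels unchanged, so the regression targets are $x^\top\theta^\star_{kl}$, where $\theta_{kl}=\theta_k-\theta_l$. The regression risk of an estimate is

$$L_{kl}=\mathbb E_x(x^\top\hat\theta_{kl}-x^\top\theta^\star_{kl})^2=\|\hat\theta_{kl}-\theta^\star_{kl}\|_\Sigma^2.$$

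Training minimizes cross-entropy with weight decay $\lambda\ge0$:

$$F(\Theta,b)=\frac1n\sum_{i=1}^n\Big[\log\sum_k e^{x_i^\top\theta_k+b_k}-x_i^\top\theta_{y_i}-b_{y_i}\Big]+\frac\lambda2\sum_k|\theta_k|^2 .$$

For $\lambda=0$, a minimizer is a maximum likelihood estimator (MLE). The sample is *separable* if some $(\Theta,b)$ gives every $y_i$ the strictly largest score at $x_i$. A separable sample has no MLE.

### 2.2 Entropy and effective dimension

Let $\pi_k=\mathbb P(y=k)$, $N_k=n\pi_k$ and $B=\max_k\|\theta_k^\star\|_\Sigma$.

**Definition 1.** The *entropy* of class $k$ is $H_k=\mathbb E[-\log p_k(x)\mid y=k]$. Thus $H=\sum_k\pi_kH_k$ is the conditional entropy of $y$ given $x$. With $R_k=\Sigma(\Sigma+\lambda\pi_k^{-1}I)^{-1}$, set

$$\mathsf{df}_k=\operatorname{Tr}(2R_k-R_k^2),\qquad \sigma_k^2=\operatorname{Tr}(R_k^2)/N_k .$$

For $\lambda=0$, these equal $d$ and $d/N_k$.

**Assumption 2.** For constants $\delta\in(0,1)$ and $C_0\ge1$,

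$$n^\delta\le K\le n^{1-\delta},\qquad d\le n^{C_0},\qquad C_0^{-1}\le K\pi_k\le C_0,\qquad B^2\le C_0\log n .$$

The class vectors may have unequal norms, form clusters, or span a subspace of any dimension.

## 3 Zero-shot task shift

Our main result compares the degrees of freedom of each class with the total entropy of its labels.

**Theorem 3.** Under Assumption 2, suppose that $\lambda\sum_k|\theta_k^\star|^2\le n^{-\delta}$ and

$$\frac{\mathsf{df}_k}{2N_k}\le H_k-\delta\log n\qquad\text{for all }k. \tag{1}$$

Define

$$\eta_k=(N_k\Sigma+n\lambda I)^{-1}\sum_{i:\,y_i=k}\big(x_i-\mathbb E[x\mid y=k]\big).$$

The following hold with probability at least $1-n^{-c}$.

**(a)** For every $(\hat\Theta,\hat b)$ with $F(\hat\Theta,\hat b)\le\inf F+n^{-\delta}$, there are a vector $\theta_0$ and a set of at least $(1-n^{-c})K$ classes on which

$$\|\hat\theta_k-\theta_0-\theta_k^\star-\eta_k\|_\Sigma\le n^{-c}.$$

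**(b)** For all distinct $k,l$ in this set,

$$\langle\hat\theta_{kl},\theta^\star_{kl}\rangle_\Sigma=\|\theta^\star_{kl}\|_\Sigma^2+O(n^{-c}),\qquad L_{kl}=\sigma_k^2+\sigma_l^2+O(n^{-c}).$$

**(c)** If $\lambda=0$, then $\inf F=H-\dfrac{Kd}{2n}+O(n^{-c})$. In particular, the sample is not separable.

Theorem 3 is proved in Appendices A and B. In the terminology of LaBonte et al. (2025), part (b) says that survival equals one, whatever the signal magnitude. The result covers any optimizer that brings the loss close to its infimum. Parts (b) and (c) are the classical predictions of Fisher and Wilks, and here they remain exact when $Kd/n$ is of order $\log K$.

The threshold has a simple explanation when $\lambda=0$. Adding $\eta_k$ to class $k$ raises its logit by about $\sigma_k^2$ on its own training points. Preserving the class frequency requires lowering the intercept by $\sigma_k^2/2$. Each training label thus gains $\sigma_k^2/2$ nats. While this is less than $H_k$, the label keeps a small fitted probability, and the gradient does not saturate. The proof shows that the coupling between classes does not disturb this picture.

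The entropy condition can be checked without knowing the teacher's geometry.

**Corollary 4.** Under Assumption 2, suppose that $\pi_k=1/K$ and $B^2\le\frac14\log K$. The following hold with probability tending to one, for every minimizer or sufficiently accurate near-minimizer of $F$, and for a $1-o(1)$ fraction of pairs $(k,l)$.

- For any $\Sigma$, if $\lambda=0$ and $Kd/n\le\frac12\log K$, then $L_{kl}=2Kd/n+o(1)$.
- Let $\Sigma$ be the spiked ensemble of LaBonte et al. (2025), with $d=\operatorname{Tr}\Sigma=n^p\gg n$ and $n^r$ leading eigenvalues equal to $n^{p-q-r}$. Suppose the teacher lies in the spike and $K=n^\kappa$ with $q+r+\kappa<1$. If $K\lambda=n^{p-q-r-a}$ for a fixed $0<a<1-q-r-\kappa$, then $L_{kl}=o(1)$.

In the first case, targets with variance of order $\log K$ are recovered with vanishing relative error whenever $n\gg Kd/\log K$. Corollary 4 is proved in Appendix D.

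## 4 Limits of task shift

### 4.1 The interpolation threshold

Reversing (1) reverses the conclusion, for every teacher.

**Theorem 5.** Under Assumption 2, suppose that $d/(2N_k)\ge H_k+\delta\log n$ for all $k$. Then the sample is separable with probability at least $1-n^{-c}$.

Theorem 5 is proved in Appendix C. For $\lambda=0$, all large multiples of a separator are near-minimizers, so Theorem 3(a) fails.

Call the teacher *symmetric* if a group of linear maps preserving $\mathcal N(0,\Sigma)$ permutes the functions $p_k$ transitively.

**Corollary 6.** Under Assumption 2, let the teacher be symmetric with $H\ge\delta\log n$, and fix $\varepsilon>0$. With probability tending to one, the MLE exists if $Kd\le(2-\varepsilon)nH$, and the sample is separable if $Kd\ge(2+\varepsilon)nH$. In particular, the capacity for uniformly random labels is

$$n=(1+o(1))\frac{Kd}{2\log K}.$$

### 4.2 Optimality

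**Proposition 7.** Let $\Sigma=I$. Draw the $\theta_k^\star$ independently from $\mathcal N(0,\beta^2I/d)$, and choose the intercepts so that $\pi_k=1/K$. Put $D=(K-1)d$. Any estimates $(\hat\theta_{kl})$ satisfy

$$\frac{\sum_{k\ne l}\mathbb EL_{kl}}{2K(K-1)}\ \ge\ \max\Big\{\Big(\frac nD+\frac1{\beta^2}\Big)^{-1},\ \beta^2e^{-2n\log K/D}\Big\}.$$

The second bound holds for every mechanism that generates labels in $\{1,\dots,K\}$.

Suppose that $K$ is as in Assumption 2 and $1\le Kd/n\ll\beta^2\le\frac15\log K$. Project each fitted $\hat\theta_{kl}$ onto the ball of radius $\log n$, which affects only the exceptional pairs. By Theorem 3 and Corollary 4, the left side is then $(1+o(1))Kd/n$, matching the first bound.

The second bound shows that vanishing relative error requires $n\gg Kd/\log K$. In particular, it is impossible with boundedly many classes when $n=O(Kd)$. Corollary 6 and Proposition 7 are proved in Appendix D.

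## 5 Discussion

Sampled labels make the scale of the signal identifiable. Many classes make ordinary training recover that scale without bias, even when parameters outnumber labels. This persists up to the interpolation threshold.

Our results assume Gaussian features, comparable class frequencies, and entropy of order $\log n$. They allow a vanishing fraction of exceptional classes. They also leave open the mixed regime in which only some classes satisfy (1), which matters for heavy-tailed vocabularies. A further question is how accurately the max-margin classifier recovers the direction of the teacher beyond the threshold.

# Appendix

## A Key lemmas: the teacher

We whiten the inputs, so that $x\sim\gamma=\mathcal N(0,I)$ and the class vectors are $w_k=\Sigma^{1/2}\theta_k^\star$. Put

$$\Lambda=\log n,\qquad N=n/K,\qquad [v]=\max_l|\langle w_l,v\rangle|.$$

We write $a\lesssim b$ or $a=\tilde O(b)$ for $|a|\le\Lambda^Cb$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $1/n$. The symbol $\mathbb E_\gamma$ integrates over a fresh input only.

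Let $\pi_{kl}=\mathbb E_\gamma p_kp_l$, and define probability measures $\nu_k=p_k\gamma/\pi_k$ and $\nu_{kl}=p_kp_l\gamma/\pi_{kl}$. Let $m_k$ be the mean of $\nu_k$, and let $\psi_k(v)=\log\mathbb E_{\nu_k}e^{\langle v,x-m_k\rangle}$. For sets of classes, $p_{\mathcal A}$, $\pi(\mathcal A)$ and $\pi(\mathcal A,\mathcal A')$ denote the sums of $p_k$, $\pi_k$ and $\pi_{kl}$. For an affine function $u(x)=\langle v,x\rangle+b$, put $\|u\|^2=|v|^2+b^2$.

We use the Bakry–Émery concentration bound. If a law has density $e^{-V}$ with $\nabla^2V\succeq I$, then every $L$-Lipschitz $f$ satisfies

$$\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2}. \tag{2}$$

**Lemma 8.**

(a) Products of the laws $\nu_k,\nu_{kl}$ satisfy (2). Moreover, $|\log p_k(x+v)-\log p_k(x)|\le2[v]$ and $|\langle m_k,v\rangle|\le2[v]$.

(b) $\log(1/\pi_k)-2B^2\le H_k\le\log(1/\pi_k)\le\Lambda$.

(c) $\big|\psi_k(v)-|v|^2/2\big|\le[v]^2/2$. If $0\preceq Q\preceq I$, then $|\operatorname{Tr}(Q\operatorname{Cov}\nu_k)-\operatorname{Tr}Q|\le B^2$.

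(d) Let $u$ be affine, $|z|\lesssim1$, and $Y=u(x+z)$ with $x\sim\nu_k$ or $\nu_{kl}$. Then $\mathbb EY^4\lesssim\|u\|^4$ and $\mathbb EY^2\gtrsim\|u\|^2$.

(e) $\pi(\mathcal A)\pi(\mathcal A^c)\le(1+B^2)\,\pi(\mathcal A,\mathcal A^c)$ for every $\mathcal A$.

*Proof.* Let $\bar w(x)$ and $W(x)$ be the mean and covariance of $w_l$ under $l\sim p(x)$. Then $\nabla\log p_k=w_k-\bar w$ and $\nabla^2\log p_k=-W$. Integration by parts gives $m_k=\mathbb E_{\nu_k}\nabla\log p_k$. These identities prove (a).

For (b), note that $H_k=\log(1/\pi_k)-\mathrm{KL}(\nu_k\|\gamma)$. The Gaussian log-Sobolev inequality bounds this divergence by $\frac12\mathbb E_{\nu_k}|\nabla\log p_k|^2\le2B^2$.

For (c), use $\mathbb E_{\nu_k}e^{\langle v,x\rangle}=e^{|v|^2/2}\mathbb E_\gamma p_k(x+v)/\pi_k$. Differentiating gives $\nabla^2\psi_k=I+\operatorname{Cov}(\bar w)-\mathbb EW$, with moments taken under a tilted law. Both $\operatorname{Cov}(\bar w)$ and $\mathbb EW$ are positive semidefinite, have trace at most $B^2$, and have quadratic form at most $[v]^2$ at $v$.

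For (d), both laws have mean of norm at most $4B$ and potential $V$ with $I\preceq\nabla^2V\preceq(1+2B^2)I$. The fourth moment bound follows from (2). The Cramér–Rao inequality gives $\operatorname{Var}Y\ge|v|^2/(1+2B^2)$. Also $|b|\le|\mathbb EY|+(4B+|z|)|v|$. Together these give the lower bound.

For (e), the function $f=p_{\mathcal A}$ satisfies $|\nabla f|\le2Bf(1-f)$. The Gaussian Poincaré inequality gives $\operatorname{Var}f\le B^2\mathbb Ef(1-f)$. Finally, $\pi(\mathcal A)\pi(\mathcal A^c)=\mathbb Ef(1-f)+\operatorname{Var}f$. ∎

Until the end of Appendix B, assume the hypotheses of Theorem 3. Then $\operatorname{Tr}R_k\le\mathsf{df}_k\le2\Lambda N_k$ and $\sigma_k^2/2\le H_k-\delta\Lambda$. Define

$$t=\frac{\delta}{8C_0},\qquad\epsilon=n^{-t\delta/16},\qquad\tau=\epsilon^{10},$$

$$\omega_k=\big(p_ke^{H_k}n^{-\delta/2}\big)^t,\qquad\omega=\epsilon^4+\sum_kp_k\omega_k .$$

The function $\omega$ will bound the mass lost when fitted probabilities above $\tau$ are discarded. Apply (2) to the $2B$-Lipschitz function $\log p_k$, and use $\tau\ge n^{-\delta/4}$. This gives

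$$\mathbb E_{\nu_k}\omega_k\le\epsilon^4,\qquad\mathbb E_\gamma\omega\le2\epsilon^4,\qquad(p_k/\tau)^te^{t(1+t)\sigma_k^2/2}\le\omega_k/4. \tag{3}$$

In particular, $p_k\le\tau+p_k(p_k/\tau)^t\le\omega$.

Let $\phi(s)=\sqrt{1+s^2}-1$. This function is convex, is comparable to $\min(s^2,|s|)$, and satisfies $\phi(as)\le a^2\phi(s)$ for $a\ge1$.

**Lemma 9.** There is a deterministic set of classes $\mathcal G$ with $\pi(\mathcal G^c)\lesssim\epsilon^2$ and the following properties.

(a) The set $\mathcal B=\{x:p_{\mathcal G}(x)\le2\omega(x)/\epsilon\}$ has $\nu_k(\mathcal B)\le\epsilon$ for every $k\in\mathcal G$.

(b) For affine functions $u_k$ with $\pi$-weighted average $\bar u$ over $\mathcal G$,

$$\sum_{k\in\mathcal G}\pi_k\phi(\|u_k-\bar u\|)\lesssim\sum_{k,l\in\mathcal G}\pi_{kl}\phi(\|u_k-u_l\|).$$

*Proof.* Put $\kappa_0=1/(6+6B^2)$. Start with all classes in $\mathcal G$, and apply either of two rules for as long as possible:

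- Delete a class violating (a) for the current $\mathcal G$.
- Delete a set $\mathcal A\subset\mathcal G$ with $\pi(\mathcal A)\le\pi(\mathcal G)/2$ and $\pi(\mathcal A,\mathcal G\setminus\mathcal A)<\kappa_0\pi(\mathcal A)$.

The quantity $\mathbb E_\gamma\min(p_{\mathcal G},2\omega/\epsilon)$ starts at most at $4\epsilon^3$ and never increases. Deleting $k$ by the first rule lowers it by at least $\epsilon\pi_k$. So the first rule deletes total mass at most $4\epsilon^2$.

The deleted set $\mathcal D$ therefore always satisfies $\pi(\mathcal D,\mathcal D^c)\le4\epsilon^2+\kappa_0\pi(\mathcal D)$. If $\pi(\mathcal D)\le2/3$, Lemma 8(e) bounds the left side below by $2\kappa_0\pi(\mathcal D)$, so $\pi(\mathcal D)\le4\epsilon^2/\kappa_0$. One step deletes mass at most $1/2$, so this bound persists by induction.

At termination, (a) holds. Consider the lazy reversible chain on $\mathcal G$ with off-diagonal transitions $\pi_{kl}/(2\pi_k)$. Its conductance is at least $\kappa_0/2$, so Cheeger's inequality gives spectral gap at least $\kappa_0^2/8$. After $T\lesssim1$ steps, every transition probability from $k$ to $l$ is thus at least $\pi_l/2$. Along any path,

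$$\phi(\|u_{k_0}-u_{k_T}\|)\le T\sum_{j<T}\phi(\|u_{k_j}-u_{k_{j+1}}\|).$$

Averaging over a stationary path and applying Jensen's inequality gives (b). ∎

## B Zero-shot task shift below the threshold

We build a candidate solution, show that it nearly satisfies the optimality conditions, and prove that the loss grows away from it.

### B.1 The candidate

Let $A=K\lambda\Sigma^{-1}$. For $u(x)=\langle v,x\rangle+b$, put $\|u\|_A^2=\|u\|^2+\langle v,Av\rangle$. Evaluation at $x$ has dual norm $\|x\|_*$, where $\|x\|_*^2=1+\langle x,(I+A)^{-1}x\rangle$. Let $n_k$ be the number of labels equal to $k$, and define

$$\xi_k=\frac1{N_k}\sum_{y_i=k}(x_i-m_k),\qquad\zeta_k=R_k\xi_k,\qquad q_k(x)=p_k(x)e^{\langle\zeta_k,x\rangle-\sigma_k^2/2}.$$

Then $\zeta_k=\Sigma^{1/2}\eta_k$ and $\pi_k(\xi_k-\zeta_k)=A\zeta_k/K$. The *candidate* has slopes $w_k+\zeta_k$ and intercepts $b_k^\star-\sigma_k^2/2$. Its class probabilities are proportional to $q_k$.

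W.o.p., for all $k\ne l$,

$$\Big|\frac{n_k}{N_k}-1\Big|+[\zeta_k]+|\langle\zeta_k,\zeta_l\rangle|+\big||\zeta_k|^2-\sigma_k^2\big|\lesssim N^{-1/2},\qquad\langle\zeta_k,A\zeta_k\rangle\lesssim1. \tag{4}$$

The bound on $n_k$ is binomial concentration. Given the labels, the $\xi_k$ are independent, centered, and $O(N^{-1/2})$-Lipschitz in the inputs. The other bounds follow by applying (2) to linear functions of $\xi_k$, to $|R_k\xi_k|$ and to $|R_k^{1/2}\xi_k|$. Lemma 8(c) supplies the second moments.

Let $\mathcal T$ be the set of $x$ such that, for all $k$ and $j\in\{1,2\}$,

$$[x]\le\Lambda^2,\qquad[R_kx]\le\Lambda^2,\qquad|\langle x,R_k^jx\rangle-\operatorname{Tr}R_k^j|\le\Lambda^2\sqrt N .$$

Gaussian and Hanson–Wright bounds give $\gamma(\mathcal T^c)\le e^{-\Lambda^2}$. By Cauchy–Schwarz, $x+z\in\mathcal T$ w.o.p. for any fixed $z$ with $|z|^2\le C\Lambda$. On $\mathcal T$ we have $\|x\|_*^2\lesssim N$. We also have $|\log p_k(x)|\lesssim1$ there, by Lemma 8(a) and $\pi_k\ge1/n$.

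We need two moment formulas. First, fix a sample satisfying (4). For $g\ge0$ and exponents $\alpha_k\ge0$ with sum at most $3$, completing the square and using Lemma 8(a) gives

$$\mathbb E_\gamma\Big[g\prod_kq_k^{\alpha_k}\Big]=(1+O(\epsilon))\,e^{\sum_k\alpha_k(\alpha_k-1)\sigma_k^2/2}\;\mathbb E_\gamma\Big[g\Big(x+\sum_k\alpha_k\zeta_k\Big)\prod_kp_k(x)^{\alpha_k}\Big]. \tag{5}$$

This uses (4) only for the classes with $\alpha_k>0$.

Second, condition on labels whose counts satisfy (4), and on one input $x_i\in\mathcal T$. The variables $\langle\zeta_k,x_i\rangle$ are then independent across $k$. For $|\alpha|\le2$, Lemma 8(c) gives

$$\log\mathbb Ee^{\alpha\langle\zeta_k,x_i\rangle}=\frac{\alpha^2\sigma_k^2}2+\alpha\mathbf 1\{y_i=k\}\frac{\operatorname{Tr}R_k}{N_k}+\tilde O(N^{-1/2}). \tag{6}$$

### B.2 Truncated soft labels

For $k\in\mathcal G$, define

$$\mathcal X=\{x\in\mathcal T:\omega\le\epsilon p_{\mathcal G}\},\qquad\mathcal E_k=\{x\in\mathcal X:q_k\le\tau\},\qquad a_k=\frac{q_k\mathbf 1_{\mathcal E_k}}{p_{\mathcal G}}.$$

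Set $a_k=0$ for $k\notin\mathcal G$. On $\mathcal X$ we have $p_{\mathcal G}\ge\epsilon^3$ and $p_k\le\epsilon p_{\mathcal G}$. Hence $a_k\le\epsilon^7$. Let $\mathcal E_{kl}=\mathcal E_k\cap\mathcal E_l\cap\{\sum_ja_j\le1/\epsilon\}$.

**Lemma 10.** Under (4), every $k\in\mathcal G$ satisfies

$$\mathbb E_\gamma[q_k;\mathcal E_k^c]\le C\epsilon\pi_k,\qquad\sum_{l\in\mathcal G\setminus k}\mathbb E_\gamma[q_kq_l;\mathcal E_{kl}^c]\le C\epsilon\pi_k .$$

*Proof.* The indicator of $\mathcal E_{kl}^c$ is at most

$$\mathbf 1_{\mathcal X^c}+(q_k/\tau)^t+(q_l/\tau)^t\mathbf 1_{\mathcal X}+2\epsilon\sum_{j\in\mathcal G\setminus\{k,l\}}q_j/p_{\mathcal G}.$$

Multiply by $q_kq_l$ and apply (5) and (3) to each term. The translations $z$ that occur change $\omega$ and $p_{\mathcal G}$ by factors $1+o(1)$. Thus $x+z\in\mathcal T\setminus\mathcal X$ implies $x\in\mathcal B$, and $x+z\in\mathcal X$ implies $\omega(x)\le2\epsilon$.

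After summing over $l$, the four contributions are at most constant multiples of

$$\pi_k\nu_k(\mathcal B)+n^{-2},\qquad\mathbb E_\gamma p_k\omega_k,\qquad\mathbb E_\gamma[p_k\omega;\omega\le2\epsilon],\qquad\epsilon\pi_k .$$

Each is $O(\epsilon\pi_k)$. The first assertion follows in the same way from the first two terms, and uses (4) only for class $k$. ∎

Define

$$I=\{i:y_i\in\mathcal G,\ x_i\in\mathcal X\},\qquad a_{ik}=a_k(x_i)\mathbf 1\{y_i\in\mathcal G\setminus k\},\qquad S_i=\sum_ka_{ik},\qquad Q_i=\sum_kq_k(x_i).$$

For $i\in I$, the *soft label* is $r_{ik}=a_{ik}/S_i$.

**Lemma 11.** With probability at least $1-n^{-c}$:

(a) $S_i=1+O(\epsilon)$ for all $i\in I$.

(b) For every $k\in\mathcal G$ and every affine $u$ with slope $v$,

$$g_k(u):=\frac1n\sum_{i\in I}\big(r_{ik}-\mathbf 1\{y_i=k\}\big)u(x_i)=-\frac{\langle A\zeta_k,v\rangle}K+\tilde O\big(\sqrt\epsilon\,\pi_k\|u\|_A\big).$$

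(c) $|\log q_k(x_i)|\lesssim1$ for all $i,k$. For all but $n^{1-c}$ indices, $i\in I$ and both $Q_i$ and $p_{\mathcal G}(x_i)S_i$ equal $1+O(n^{-c})$.

*Proof.* (a) Condition as in (6), with $i\in I$. Then $p_{\mathcal G}(x_i)S_i$ is a sum of independent terms in $[0,\tau]$. For $k\ne y_i$, (6) and (3) give

$$\mathbb Eq_k(x_i)=(1+\tilde O(N^{-1/2}))p_k(x_i),\qquad\mathbb E[q_k(x_i);q_k(x_i)>\tau]\le p_k(x_i)\omega_k(x_i). \tag{7}$$

The omitted class has $p_{y_i}\le\omega$, so the mean of the sum is $p_{\mathcal G}(x_i)+O(\omega(x_i))$. By Bernstein's inequality, its fluctuation is w.o.p. at most $\Lambda\sqrt\tau\le\epsilon^4\le\omega$. Now use $\omega\le\epsilon p_{\mathcal G}$.

(b) Condition on the indices and inputs of class $k$. This fixes $a_k$, and the remaining samples are independent. The measure $n^{-1}\sum_ia_{ik}\delta_{x_i}$ has conditional mean

$$\mu'=\frac{n-n_k}{n-N_k}\,a_k(p_{\mathcal G}-p_k)\gamma .$$

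Let $\mu$ be $\pi_k\nu_k$ translated by $\zeta_k$. By (5) and Lemma 10, $\mu'\le(1+C\epsilon)\mu$, and $\mu'$ has mass at least $(1-C\epsilon)\pi_k$. Cauchy–Schwarz and Lemma 8(d) give

$$\mu'(u)=\pi_ku(m_k+\zeta_k)+\tilde O(\sqrt\epsilon\,\pi_k\|u\|),\qquad\mu'(u^2)\lesssim\pi_k\|u\|^2 .$$

The functionals $u\mapsto a_{ik}u(x_i)/N_k$ have dual norm $\tilde O(\epsilon^7N^{-1/2})$, and the sum of their second moments is $\tilde O(\epsilon^7)$. Bernstein's inequality in Hilbert space gives, w.o.p. and for all $u$,

$$\frac1n\sum_ia_{ik}u(x_i)=\mu'(u)+\tilde O(\epsilon^3\pi_k\|u\|_A).$$

Since $\|x\|_*^2\lesssim N$ on $\mathcal T$, the matrix Chernoff inequality gives, w.o.p. and for all $u$,

$$\sum_ia_{ik}u(x_i)^2\lesssim N\|u\|_A^2,\qquad\sum_{y_i=k}u(x_i)^2\lesssim N\|u\|_A^2 .$$

For the second bound we condition on the labels instead.

By the first bound, part (a) and Cauchy–Schwarz, replacing $a_{ik}$ with $r_{ik}$ costs $\tilde O(\epsilon\pi_k\|u\|_A)$. By Lemma 9(a), w.o.p. at most $C\epsilon N$ points of class $k$ lie outside $I$. By the second bound, restoring them costs $\tilde O(\sqrt\epsilon\,\pi_k\|u\|_A)$. Finally,

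$$\frac1n\sum_{y_i=k}u(x_i)=\frac{n_k}nu(m_k)+\pi_k\langle v,\xi_k\rangle .$$

Subtracting leaves $\pi_k\langle v,\zeta_k-\xi_k\rangle=-\langle A\zeta_k,v\rangle/K$, up to the stated error.

(c) The first claim follows from (6) and the bound on $\log p_k$ over $\mathcal T$. Next, (6), (1) and (3) give

$$\mathbb E\big[q_{y_i}(x_i)^t;\,x_i\in\mathcal T\mid\text{labels}\big]\le\mathbb E_{\nu_{y_i}}\omega_{y_i}\le\epsilon^4 .$$

For $i\in I$, the difference $Q_i-q_{y_i}(x_i)-p_{\mathcal G}(x_i)S_i$ is nonnegative. By (7), its conditional mean is at most $2(1-p_{\mathcal G}(x_i))+\omega(x_i)$. Also $\mathbb P(i\notin I)\le2\epsilon$ and $\mathbb E_\gamma(1-p_{\mathcal G})\lesssim\epsilon^2$. Markov's inequality and part (a) finish the proof. ∎

### B.3 Curvature

For a family $U=(u_k)$ of affine functions, let $\bar u$ be as in Lemma 9 and define

$$D(U)=\frac1n\sum_i\sum_{k,l}a_{ik}a_{il}\,\phi\big(u_k(x_i)-u_l(x_i)\big),$$

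$$\Phi(U)=\sum_{k\in\mathcal G}\pi_k\phi(\|u_k-\bar u\|),\qquad M(U)=\sum_{k\in\mathcal G}\pi_k\|u_k-\bar u\|_A .$$

The next bound is uniform over a space whose dimension may exceed $n$. This is possible because each sample spreads its weight over many classes.

**Lemma 12.** With probability at least $1-n^{-c}$, every $U$ with $M(U)\le1$ satisfies $\Phi(U)\lesssim D(U)+\sqrt\epsilon$.

*Proof.* We may assume that $\bar u=0$, so $\|u_k\|_A\le n$ on $\mathcal G$. Define

$$\chi(s)=\int_{n^{-2}}^1\frac{1-\cos hs}{h^2}\,dh .$$

This is comparable to $\min(s^2,|s|,n^2)$.

*Step 1: decoupling.* Let $\mathcal J$ be a uniformly random set of classes, independent of the data. Put

$$f_U^{\mathcal J}(x,y)=\mathbf 1\Big\{y\in\mathcal G\setminus\mathcal J,\ \sum_{j\in\mathcal J}a_j(x)\le1/\epsilon\Big\}\sum_{k,l\in\mathcal J}a_k(x)a_l(x)\,\chi\big(u_k(x)-u_l(x)\big).$$

Its empirical average is at most $CD(U)$.

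Condition on $\mathcal J$ and on the samples with labels in $\mathcal J$, including their indices. This fixes the function $f_U^{\mathcal J}$. The other $n'$ samples are independent, with the law of $(x,y)$ given $y\notin\mathcal J$. We work on the event that (4) holds within $\mathcal J$ and that $n'$ is within a factor $2$ of $n\pi(\mathcal J^c)$. This event is determined by the conditioning and is implied by (4).

Let $Z_{\mathcal J}$ be the supremum, over $M(U)\le1$, of the absolute difference between the empirical average of $f_U^{\mathcal J}$ and its conditional mean.

*Step 2: the conditional mean of $Z_{\mathcal J}$ is $\tilde O(\epsilon^2)$.* Symmetrize with independent signs $s_i$, and fix $h$. For $k\in\mathcal J$, let $\alpha_{ik}$ be $a_k(x_i)$ times the indicator in $f_U^{\mathcal J}(x_i,y_i)$. Define

$$T_{0i}=\sum_k\alpha_{ik},\qquad T_{1i}=\sum_k\alpha_{ik}\big(1-\cos hu_k(x_i)\big),\qquad T_{2i}=\sum_k\alpha_{ik}\sin hu_k(x_i).$$

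All three are at most $2/\epsilon$ in absolute value, and

$$\sum_{k,l}\alpha_{ik}\alpha_{il}\big(1-\cos h(u_k-u_l)(x_i)\big)=(2T_{0i}T_{1i}-T_{1i}^2)-T_{2i}^2 .$$

We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It says that composing the coordinates of a Rademacher process with $L$-Lipschitz maps vanishing at zero increases each $L^p$ norm of its absolute supremum by at most a factor $2L$. At the cost of a factor $C/\epsilon$, it therefore suffices to bound $\sup_U|n^{-1}\sum_is_iT_{ji}|$ for $j=1,2$.

Let $G$ denote $1-\cos$ or $\sin$. Round each $\|u_k\|_A$ up to a power of two $\rho_k\in[1,2n]$. Since $\sum_k\pi_k\rho_k\le3$, the supremum is at most $3h\max_{k,\rho}Y_{k,\rho}$, where

$$Y_{k,\rho}=\frac1{h\rho N_k}\sup_{\|u\|_A\le\rho}\Big|\sum_is_i\alpha_{ik}G(hu(x_i))\Big| .$$

Contraction and the Khintchine–Kahane inequality bound the $L^\Lambda$ norm of $Y_{k,\rho}$ over the signs by

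$$\frac{C\sqrt\Lambda}{N_k}\Big(\sum_i\alpha_{ik}^2\|x_i\|_*^2\Big)^{1/2}\lesssim\epsilon^{7/2}\Big(\frac1N\sum_i\alpha_{ik}\Big)^{1/2}.$$

There are at most $n^2$ pairs $(k,\rho)$, so taking the maximum costs a constant factor. By (5), each $\sum_i\alpha_{ik}$ has conditional mean at most $CN$. Bernstein's inequality gives the same bound for the mean of their maximum. Integrating against $h^{-2}dh$ costs a factor $2\Lambda$, which proves the claim.

Averaging over $\mathcal J$ and applying Markov's inequality, we obtain $\mathbb E_{\mathcal J}Z_{\mathcal J}\le\epsilon$ with probability at least $1-n^{-c}$.

*Step 3: the mean.* For distinct $k,l,y$, the event $k,l\in\mathcal J$, $y\notin\mathcal J$ has probability $1/8$. On $\mathcal X$ we have $(p_{\mathcal G}-p_k-p_l)/p_{\mathcal G}^2\ge1/2$. Averaging the conditional means over $\mathcal J$ therefore gives

$$D(U)+\epsilon\ge c\sum_{k\ne l\in\mathcal G}\mathbb E_\gamma\big[q_kq_l\,\chi(u_k-u_l);\mathcal E_{kl}\big].$$

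We have $\chi(u_k-u_l)\le C(|u_k|+|u_l|)$. By (5) and Lemma 8(d), $\sum_{l\ne k}\mathbb E_\gamma q_kq_lu_k^2\lesssim\pi_k\|u_k\|^2$. Lemma 10 and Cauchy–Schwarz then show that removing the restriction to $\mathcal E_{kl}$ changes the sum by $\tilde O(\sqrt\epsilon)$.

Finally, (5), Lemma 8(d) and the Paley–Zygmund inequality give

$$\mathbb E_\gamma\big[q_kq_l\,\chi(u_k-u_l)\big]\gtrsim\pi_{kl}\,\phi(\|u_k-u_l\|).$$

Lemma 9(b) completes the proof. ∎

### B.4 Proof of Theorem 3

Write $F(U)$ for the objective when $u_k$ is added to the candidate's score for class $k$. Let $v_k$ and $\bar v$ be the slopes of $u_k$ and $\bar u$. Put $P(U)=K^{-1}\sum_k\langle v_k,Av_k\rangle$. Then

$$\langle\bar v,A\bar v\rangle\le CP,\qquad\Phi\le M\le C(\Phi+\sqrt\Phi+\sqrt P).$$

We first extend Lemma 12 to all $U$. If $M(U)>1$, then $U'=U/M(U)$ has $\Phi(U')+P(U')\ge c$. Hence $D(U')+P(U')\gtrsim1$. Since $D+P$ is convex and vanishes at zero, $D(U)+P(U)\gtrsim M(U)\ge\Phi(U)$. In all cases,

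$$\Phi+P\lesssim D+P+\sqrt\epsilon. \tag{8}$$

Next, let $Y$ be a centered random variable and put $m=\mathbb E\phi(Y)$. Then $\mathbb Ee^Y\ge1+cm$, and also $\mathbb Ee^Y\ge e^{\mathbb EY_+}-1\ge e^{m/2}-1$. So $\log\mathbb Ee^Y\ge cm$. For any probability vector $r$ and reals $z_k$, it follows that

$$\log\sum_kr_ke^{z_k}\ge\sum_kr_kz_k+c\sum_{k,l}r_kr_l\,\phi(z_k-z_l). \tag{9}$$

The loss of sample $i$ is

$$\log\sum_kq_k(x_i)e^{u_k(x_i)}-\log q_{y_i}(x_i)-u_{y_i}(x_i).$$

For $i\notin I$, bound it below by zero. For $i\in I$, use $q_k(x_i)\ge p_{\mathcal G}(x_i)S_ir_{ik}$ and then (9). By Lemma 11(c), at $U=0$ these steps lower the average loss by at most $n^{-c}$. Since $\sum_{k\in\mathcal G}g_k=0$, we obtain

$$F(U)-F(0)\ge cD+\frac P2+\sum_{k\in\mathcal G}g_k(u_k-\bar u)+\frac1K\sum_k\langle A(w_k+\zeta_k),v_k\rangle-n^{-c}.$$

Put $\bar\zeta=K^{-1}\sum_{k\in\mathcal G}\zeta_k$. By Lemma 11(b), the two sums together equal

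$$\langle A\bar\zeta,\bar v\rangle+\frac1K\sum_{k\notin\mathcal G}\langle A\zeta_k,v_k\rangle+\frac1K\sum_k\langle Aw_k,v_k\rangle+\tilde O(\sqrt\epsilon\,M).$$

By Cauchy–Schwarz, each of the first three terms is at most $n^{-c}\sqrt P$ in absolute value:

- For the first, the $\zeta_k$ are independent and centered given the labels. So $\langle\bar\zeta,A\bar\zeta\rangle$ has conditional mean $\tilde O(1/K)$, and Markov's inequality applies.
- For the second, use (4) and $\pi(\mathcal G^c)\lesssim\epsilon^2$.
- For the third, use $K^{-1}\sum_k\langle w_k,Aw_k\rangle=\lambda\sum_k|\theta_k^\star|^2\le n^{-\delta}$.

Combine these bounds with (8) and $M\le C(1+\Phi+P)$. With probability at least $1-n^{-c}$,

$$F(U)-F(0)\ge\Lambda^{-C}\big(\Phi(U)+P(U)\big)-n^{-c}\qquad\text{for all }U. \tag{10}$$

A near-minimizer therefore has $\Phi\le n^{-c}$. Markov's inequality over the classes gives part (a), with $\theta_0=\Sigma^{-1/2}\bar v$. Part (b) follows from (a) and (4).

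For (c), (10) gives $\inf F=F(0)+O(n^{-c})$. When $\lambda=0$,

$$F(0)=\frac1n\sum_i\Big[\log Q_i-\log p_{y_i}(x_i)-\langle\xi_{y_i},x_i\rangle+\frac{\sigma_{y_i}^2}2\Big].$$

Up to $O(n^{-c})$, the four terms average to $0$, $H$, $-Kd/n$ and $Kd/(2n)$. The first follows from Lemma 11(c), the second from Chebyshev's inequality, and the last two from (4). ∎

## C Separability above the threshold

*Proof of Theorem 5.* If $d\ge n$, the inputs are linearly independent and the claim is immediate. Suppose that $d<n$, and fix a class $k$.

*Step 1: fit the points of class $k$.* Let $Z$ have rows $x_i-m_k$ for $y_i=k$. W.o.p., $n_k=(1+o(1))N_k=o(d)$. Condition on the labels. For a unit vector $\alpha$, the norm $|Z^\top\alpha|$ is $1$-Lipschitz in the inputs and has second moment $d+O(B^2)$. Applying (2) on a $1/4$-net gives, w.o.p.,

$$\|ZZ^\top-dI\|\le C\sqrt{dn_k}=o(d).$$

Put $a=H_k+\delta\Lambda$. Let $v$ be the minimum-norm solution of

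$$\langle v,x_i-m_k\rangle=a-\log p_k(x_i)\qquad(y_i=k).$$

By (2), the right sides have root mean square at most $2H_k+\delta\Lambda+O(B)$ w.o.p. Since $d/N_k\ge2(H_k+\delta\Lambda)$,

$$\frac{|v|^2}2\le(1+o(1))\frac{(2H_k+\delta\Lambda)^2}{4(H_k+\delta\Lambda)}\le H_k+\frac{\delta\Lambda}2 .$$

Define $h_k(x)=\log p_k(x)+\langle v,x-m_k\rangle-a$. It vanishes on the training points of class $k$, and (2) gives $\mathbb E_\gamma e^{h_k}\le\pi_kn^{-\delta/2}$.

*Step 2: few other points have large scores.* Define $z\in\mathbb R^n$ by $z_i=(h_k(x_i)+3)_+\mathbf 1\{y_i\ne k\}$. Given the indices and inputs of class $k$, its entries are independent. By Markov's inequality and binomial concentration, w.o.p. at most $CNn^{-\delta/2}$ entries are nonzero, and none exceeds $\Lambda^2$. Hence $|z|^2\lesssim dn^{-\delta/2}$.

*Step 3: correct those points.* Let $X$ be the $n\times d$ standard Gaussian input matrix. The Kashin–Garnaev–Gluskin theorem (Garnaev and Gluskin, 1984) states that, with probability at least $1-e^{-cd}$,

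$$X^\top\alpha=0\quad\Longrightarrow\quad|\alpha|\le C\sqrt{\log(en/d)/d}\;\|\alpha\|_1 .$$

By linear programming duality,

$$\min_{v'}\|Xv'-z\|_\infty=\max\{\langle\alpha,z\rangle:X^\top\alpha=0,\ \|\alpha\|_1\le1\}\le C|z|\sqrt{\Lambda/d}\le1 .$$

For a minimizer $v_k'$, the score $h_k(x)-\langle v_k',x\rangle$ is at least $-1$ on class $k$ and at most $-2$ on every other training point.

These events hold w.o.p. for all $k$ simultaneously. Each score is an affine function minus the teacher's log-normalizer, which is common to all classes. The affine functions therefore separate the sample. ∎

## D Corollaries and lower bounds

*Proof of Corollary 4.* Lemma 8(b) gives $H_k\ge\frac12\log K$. In the first case, $\mathsf{df}_k/(2N_k)\le\frac14\log K$. In the second,

$$\lambda\sum_k|\theta_k^\star|^2\le B^2n^{-a},\qquad\sigma_k^2\le\frac{\mathsf{df}_k}{N_k}\le\frac{2\operatorname{Tr}\Sigma}{K\lambda N_k}=2n^{q+r+a+\kappa-1}\to0 .$$

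In both cases, Theorem 3 applies with a smaller $\delta$. ∎

*Proof of Corollary 6.* Symmetry gives $\pi_k=1/K$ and $H_k=H$, so Theorems 3 and 5 apply with a smaller $\delta$. It remains to show that the infimum is attained below the threshold.

At the start of the procedure in Lemma 9, symmetry gives $\nu_k(\mathcal B)=\gamma(\mathcal B)\le4\epsilon^3$ for every $k$. Lemma 8(e) excludes the second deletion rule. So $\mathcal G$ contains every class. By (10), $F$ is coercive modulo a common shift of the scores, and the MLE exists.

Random labels correspond to the zero teacher, for which $H=\log K$. ∎

*Proof of Proposition 7.* Balancing intercepts minimize $\mathbb E\log\sum_ke^{x^\top\theta_k^\star+b_k}-K^{-1}\sum_kb_k$. Modulo constants, this function of $b$ is coercive and has a positive definite Hessian. The intercepts therefore exist and depend smoothly on the teacher.

Projecting $(\hat\theta_{kl})$ onto arrays of the form $(\hat\theta_k-\hat\theta_l)$ can only lower the total error. The left side of the claim then equals $(K-1)^{-1}$ times the mean squared error for the centered teacher. The centered teacher is Gaussian in $D$ dimensions, with variance $\beta^2/d$ per coordinate.

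With the intercepts held fixed, the Fisher information of one sample has trace at most $\mathbb E[|x|^2\sum_kp_k(1-p_k)]\le d$. Differentiating the constraints $\pi_k=1/K$ shows that balancing subtracts from the score its projection onto the intercept scores. This cannot increase the information. The van Trees inequality bounds the mean squared error below by $D^2/(nd+Dd/\beta^2)$, which gives the first bound.

The inputs are independent of the teacher, and the labels carry at most $n\log K$ nats. The Gaussian rate–distortion theorem then bounds the error per coordinate below by $(\beta^2/d)e^{-2n\log K/D}$, which gives the second bound. ∎
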